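# Tightness without Exact Recovery in the Latent Space Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the semidefinite relaxation for the two-community Latent Space Model (LSM) has a rank-one solution. On dense graphs it returns a certified optimal partition long after exact recovery has become impossible. Away from an explicit curve in parameter space, we find the critical misclassification rate together with its leading constant. The rate has order $1/(\log n\log\log n)$ on one side of the curve and $1/\log n$ on the other.

## 1 Introduction

Community detection is often posed as a hard optimization problem over partitions and then relaxed to a semidefinite program (SDP). The relaxation is *tight* if it has an optimal solution of rank one. A tight relaxation solves the hard problem and certifies the answer. Unlike exact recovery, tightness can be checked without knowing the true labels.

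We study tightness in the Latent Space Model [Hoff et al., 2002], in the symmetric form of Ke and Honorio [2019]. Each node has a hidden position drawn from $N(\pm\mu,\sigma^2I)$, and edges are sampled from a Gaussian kernel. Even with the positions in hand, the Bayes rule mislabels each node with probability $\varepsilon=\mathbb P\{N(0,1)>\|\mu\|/\sigma\}$.

Ke and Honorio [2019] give conditions for their SDP to return the true labels. The guarantees for the Stochastic Block Model in Abbe et al. [2016], Hajek et al. [2016], Bandeira [2018] and Guo et al. [2026] also certify the planted partition. Below the exact recovery threshold, Fei and Chen [2020] bound the error of the SDP after rounding. Li and Schramm [2023] and Fernandez and Zhu [2026] study label recovery in a related Gaussian mixture graph. Tightness beyond exact recovery was raised by Bandeira et al. [2014], and proved for the continuous problem of phase synchronization by Bandeira et al. [2017] and Zhong and Boumal [2018]. We know of no such result for the LSM.

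In this paper we ask how much the two communities can overlap before the relaxation stops being tight. Suppose that the edge densities within and across communities tend to $p$ and $pq$, where $0<q<1$ and $0<2pq<1$. Define

$$w=q^{1/4},\qquad \chi=(1-w)^2+(2p-1)w^2(1-w^2),$$

$$
\varepsilon^*=\begin{cases}
\dfrac{w(1-2pq)\log(1/q)}{8\chi\,\log n\,\log\log n}&\text{if }\chi>0,\\[3mm]
\dfrac{-\chi}{w(1-w^2)\log(1/p)\,\log n}&\text{if }\chi<0.
\end{cases}\tag{1}
$$

We prove that $\varepsilon^*$ is the sharp threshold for tightness. Near the threshold, the rank-one solution mislabels $n^{1-o(1)}$ nodes, and no estimator does asymptotically better. In both phases the critical value of $\|\mu\|^2/\sigma^2$ is asymptotic to $2\log\log n$, whereas exact recovery needs at least $(2-o(1))\log n$.

The difficulty is that the dual certificate depends on an unknown discrete optimizer. The edge noise in its signed degrees has order $\sqrt n$, and we need their distribution down to the scale of single edges. We obtain it by combining the conditioning idea behind isolation lemmas [Beier and Vöcking, 2006], a stability notion in the spirit of Bilu and Linial [2012], and the leave-one-out idea used for tightness by Zhong and Boumal [2018].

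Section 2 defines the model and locates the optimal partition. Section 3 rules out tightness when $\varepsilon\log n\to\infty$. Section 4 proves the sharp threshold, and Section 5 interprets the two phases.

## 2 Preliminaries

**Definition 1** (Symmetric Latent Space Model). Let $n$ be even and let $y\in\{\pm1\}^n$ be uniform subject to $\sum_i y_i=0$. Given $y$, draw independent $x_i\sim N(y_i\mu,\sigma^2I_d)$. Given $X=(x_i)$, join each pair $i\ne j$ independently with probability $K(x_i,x_j)=\exp(-\|x_i-x_j\|^2)$.

Let $A$ be the adjacency matrix and $B=2A-\mathbf 1\mathbf 1^\top+I$. The two programs of Ke and Honorio [2019] are

$$\max\{s^\top Bs:\ s\in\{\pm1\}^n\},\tag{2}$$

$$\max\{\operatorname{Tr}(BY):\ Y_{ii}=1,\ Y\succeq0\}.\tag{3}$$

Write $m=\|\mu\|$ and $\rho=m/\sigma$. The parameters may depend on $n$. Throughout the paper we assume the dense regime

$$(4\sigma^2+1)^{-d/2}\to p\in(0,1],\qquad e^{-4m^2/(4\sigma^2+1)}\to q\in(0,1),\qquad 2pq<1.\tag{4}$$

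The last condition is weaker than their assumption $p(1+q)\le1$. Under (4), the quantities $\sigma$, $d\sigma^2$, $m$ and $1/m$ are bounded. Positive constants $c,C$ may depend on $p,q$. We condition on $y$ unless stated otherwise, and pass to subsequences freely.

Rotate so that $\mu=me_1$, and write $x=(t,z)\in\mathbb R\times\mathbb R^{d-1}$. The Bayes rule is $s_i^0=\operatorname{sign}t_i$. Let $\nu$ be the equal mixture of the two Gaussians, $f$ the density of $t$ under $\nu$, and $\varphi$ the standard normal density. We have $\varepsilon\to0$ exactly when $\sigma\to0$. In that case

$$2d\sigma^2\to\log\frac1p,\qquad e^{-m^2}\to w,\qquad f(0)\sim\frac{m\varepsilon}{\sigma^2},\qquad \sigma^2\sim\frac{\log(1/q)}{8\log(1/\varepsilon)}.\tag{5}$$

Since $K$ is positive definite, $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$ for a map $\Phi$ into a Hilbert space. Put $\Psi=(\sqrt2\,\Phi,1)$ and $\Sigma=I\oplus(-1)$. Then $\|\Psi\|^2=3$, the map $\Psi$ is 2-Lipschitz, and

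$$2K(x,x')-1=\langle\Psi(x),\Sigma\Psi(x')\rangle.$$

The noise matrix is $W=B-(2K(x_i,x_j)-1)_{i,j}$. By Lemma 10, $\|W\|\le C\sqrt{n\log n}$ with probability $1-O(1/n)$.

For a sign vector $s$ on $V\subseteq[n]$, define the signed degrees and cuts

$$d_i=\sum_{j\in V}B_{ij}s_is_j,\qquad D=\operatorname{diag}(d_i),\qquad \operatorname{cut}(F)=\sum_{i\in F,\ j\in V\setminus F}B_{ij}s_is_j.$$

Flipping the signs in $F$ lowers the objective by $4\operatorname{cut}(F)$. In particular, every maximizer has $d_i\ge0$. The following criterion is standard.

**Lemma 1.** The matrix $ss^\top$ solves (3) if and only if $D-B\succeq0$. It is the unique solution if, in addition, $D-B$ has rank $n-1$.

**Proof.** By strong duality, optimality is equivalent to the existence of a diagonal $M\succeq B$ with $(M-B)s=0$. This equation forces $M=D$. The range of every optimal $Y$ then lies in $\ker(D-B)$. ∎

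The signed degrees are approximated by $n|H(x_i)|$, where

$$H(x)=\int(2K(x,x')-1)\operatorname{sign}(t')\,\nu(dx')=\psi(t)\xi(z),$$

$$\psi(t)=2e^{-t^2}\int e^{-t'^2}\sinh(2t|t'|)f(t')\,dt',\qquad \xi(z)=\frac{e^{-\|z\|^2/(1+2\sigma^2)}}{(1+2\sigma^2)^{(d-1)/2}}.$$

**Lemma 2.** Suppose $\sigma\to0$, and let $x\sim\nu$.

(a) For each fixed $a$, $\mathbb E e^{a\|x\|^2}=O(1)$. In probability, $|\psi(t)|\to1-q$ and $\xi(z)\to p$.

(b) We have $\psi'(0)=4mw+o(1)$ and $|\psi''|\le C$. Everywhere, $c|t|e^{-\|x\|^2}\le\operatorname{sign}(t)H(x)\le C|t|$.

(c) With $c_0=p(1-q)/2$, we have $\mathbb P\{|H(x)|\le u\}=o(u)$ uniformly in $0<u\le c_0$.

**Proof.** Parts (a) and (b) follow from the formulas, from (5), and from $\sinh u\ge u$ for $u\ge0$.

For (c), note that $f\le\sigma^{-1}\varphi(\rho/2)=o(1)$ on $|t|\le m/2$. By (b), this region contributes at most $o(u)\,\mathbb Ee^{\|z\|^2}$. The other region contributes at most

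$$u\,\mathbb E\big[|H|^{-1};\ |t|>m/2,\ |H|\le c_0\big].$$

Here $|H|^{-1}\le Ce^{\|x\|^2}$ is bounded in $L^2$, and the event has probability $o(1)$. ∎

Fix the scales

$$R=3\sqrt{n\log n},\qquad \eta=\log^{-2}n,\qquad \ell=\log\log n+C(1+\sigma^2\log n).$$

If $\sigma\to0$, then $\ell=o(\log n)$.

**Lemma 3.** Suppose $\sigma\to0$. Fix $V\subseteq[n]$ with $|V|\ge n-1$, and let $U=\{i\in V:n|H(x_i)|\le4R\}$. The following hold with probability $1-O(1/n)$.

(a) We have $\max_i\|x_i\|^2\le\ell$, and $\#\{i:n|H(x_i)|\le u\}\le u/16$ for all $u\in[R,c_0n]$.

(b) Up to a global sign, every maximizer of (2) on $V$ agrees with $s^0$ outside $U$. It satisfies $\big|d_i-n|H(x_i)|\big|\le2R$ for all $i\in V$.

(c) Every such maximizer has $\operatorname{cut}(F)\ge cn^2$ whenever $c_0n/8\le|F|\le|V|/2$.

**Proof.** The norm bound is Gaussian concentration. The variables $|H(x_i)|$ are independent and identically distributed. By Lemma 2(c), the probability that at least $k$ of them are at most $\min(16k/n,c_0)$ is bounded by $\binom nk(o(k/n))^k=(o(1))^k$. Summing over $k\ge R/16$ proves (a).

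For $i\neq j$, $K(x_i,x_j)$ converges in probability to $p$ or $pq$, according to the labels. By the bounded differences inequality, the kernel matrix is within $o(n)$ of this block matrix in Frobenius norm, with probability $1-O(1/n)$. Put $a=\langle s,\mathbf1\rangle/n$ and $b=\langle s,y\rangle/n$, so that $|a|+|b|\le1$. Using the bound on $\|W\|$, we get uniformly in $s$

$$
\frac{s^\top Bs}{n^2}=(p+pq-1)a^2+p(1-q)b^2+o(1)\le p(1-q)-c(1-|b|)+o(1).
$$

The inequality uses $2pq<1$. The vector $y$ attains $p(1-q)+o(1)$, so every maximizer has $|b|\to1$, and (c) follows. Since $\varepsilon\to0$, a maximizer $s$ with the appropriate sign differs from $s^0$ in $k=o(n)$ places.

Hoeffding's inequality, conditionally on $x_i$, gives $|(Bs^0)_i-nH(x_i)|\le R$ for all $i$. If $s_i\ne s_i^0$, then

$$0\le d_i\le-n|H(x_i)|+R+2k.$$

Part (a) gives $k\le(R+2k)/16$, hence $2k\le R$. Both claims in (b) follow. ∎

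We call $\{i:|t_i|\le\eta,\ \|z_i\|^2\le\ell\}$ the *wall*. On the event of Lemma 3 we have $|H(x_i)|\ge n^{-o(1)}|t_i|$. Thus $U$ lies in the wall, and

$$d_i=n|H(x_i)|\,(1+O(n^{-1/3}))\ge n^{1-o(1)}\quad\text{off the wall}.\tag{6}$$

If $\rho^2>16\log n$, the wall is empty with probability $1-O(1/n)$ and $f(0)=O(n^{-7})$. We may therefore assume $\rho^2\le16\log n$ in all estimates about the wall. Each $t_i$ then has density $f(0)(1+O(1/\log n))$ on $[-\eta,\eta]$, and Lemma 2 gives

$$\mathbb E\sum_{i\in U,\ |t_i|\le\eta}e^{\|z_i\|^2}\le Cf(0)R.\tag{7}$$

**Proposition 1.** Suppose $\varepsilon\to0$ and $n\varepsilon/\log n\to\infty$. With high probability, every maximizer of (2) makes $(1+o(1))n\varepsilon$ errors, counted up to a global sign. Any estimator makes at least $(1-o(1))n\varepsilon$ errors with high probability, even if it observes $X$.

**Proof.** The rule $s^0$ makes $\operatorname{Bin}(n,\varepsilon)$ errors. By (5) and (7), $|U|=o(n\varepsilon)$ with high probability. Lemma 3(b) gives the first claim.

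For the second, first let the labels be independent and uniform. They remain independent given $(X,A)$, and $s_i^0$ is the more likely value of $y_i$. The error count of any estimator, and that of its negative, therefore stochastically dominates $\operatorname{Bin}(n,\varepsilon)$. Conditioning on balance multiplies probabilities by $O(\sqrt n)$. Hence, for fixed $\delta>0$, the chance of at most $(1-\delta)n\varepsilon$ errors is $O(\sqrt n\,e^{-\delta^2n\varepsilon/2})=o(1)$. ∎

## 3 Non-Tight Regime

Nodes near the decision boundary have small signed degrees. When there are many of them, they support a negative direction of $D-B$.

**Theorem 1.** If $\varepsilon\log n\to\infty$, then with high probability (3) has no optimal solution of rank one.

**Proof.** *Case 1: $\sigma\to0$.* Here $\sigma^{-2}=O(\log\log n)$. Define

$$a(x)=\frac{\mathbf 1\{n^{-1/8}\le|t|\le\eta\}}{N|t|}\,b(z),\qquad N=\int_{n^{-1/8}\le|t|\le\eta}\frac{f(t)}{|t|}\,dt,$$

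where $b=1$ if $d=1$, and $b(z)=\operatorname{sign}\langle z,e_1\rangle$ otherwise. By (5), $N\asymp\varepsilon\log n/\sigma^2$. Lemma 2(b) gives $\int|H|a^2\,d\nu\le C/N=o(\sigma^2)$.

If $d=1$, then $\iint(2K-1)a\,a\,d\nu\,d\nu\to1$. If $d\ge2$, then $\int a\,d\nu=0$ and the double integral factors over coordinates. It equals

$$(2p+o(1))\,\mathbb E\big[e^{-g^2-g'^2}\sinh(2|gg'|)\big]\ge c\sigma^2,$$

where $g,g'$ are independent $N(0,\sigma^2)$ variables.

Set $u_i=a(x_i)$, so that $|u_i|\le n^{1/8}$. Use Lemma 3(b), the bound on $\|W\|$, and Chebyshev's inequality for the averages of $|H|a^2$ and $a\Psi$. With high probability, every maximizer satisfies

$$n^{-2}u^\top(D-B)u=\int|H|a^2\,d\nu-\iint(2K-1)a\,a\,d\nu\,d\nu+O(n^{-1/5})<0.$$

Lemma 1 rules out tightness.

*Case 2: $\sigma$ has a positive limit.* We may assume that $d$ is constant and that $\nu$ converges to a nondegenerate mixture $\nu_\infty$. Suppose tightness has probability bounded away from zero. We can then choose outcomes for which some $ss^\top$ is optimal, $\|W\|=o(n)$, and $n^{-1}\sum_i\delta_{x_i}\to\nu_\infty$ weakly. Along a subsequence, $n^{-1}\sum_is_i\delta_{x_i}\to v\nu_\infty$ for a function $v$ with $|v|\le1$.

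The function $h(x)=\int(2K(x,x')-1)v(x')\,\nu_\infty(dx')$ is Lipschitz and real analytic. Passing to the limit in $d_i\ge0$ gives $vh=|h|$ almost everywhere. Passing to the limit in $D-B\succeq0$ gives

$$\int|h|a^2\,d\nu_\infty\ge\iint(2K-1)a\,a\,d\nu_\infty\,d\nu_\infty\tag{8}$$

for every bounded, almost everywhere continuous $a$.

If $h\ge0$ and $h\not\equiv0$, then $v=1$ almost everywhere. This forces $h\to-1$ at infinity, a contradiction. The same argument applies to $-h$. By analyticity, either $h\equiv0$ or $h$ takes both signs in some open ball $O$ of diameter $1/2$. In the latter case $O$ contains a tube of parallel segments, each of which meets a zero of $h$. As $h$ is Lipschitz, in both cases there is such a ball with $\int_O|h|^{-1}d\nu_\infty=\infty$.

Take $a=\mathbf 1_O/(|h|+\delta)$. Since $2K-1\ge1/2$ on $O\times O$, (8) yields $\int a\,d\nu_\infty\le2$. Letting $\delta\downarrow0$ gives a contradiction. ∎

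## 4 Tight Regime and the Sharp Threshold

In Lemmas 4–7 we assume $\varepsilon=O(1/\log n)$. The goal is to replace $D^{-1/2}BD^{-1/2}$ by a deterministic operator. Define

$$Z=\mathbb E[1/\xi(z)]\to\frac1p,\qquad S=\frac{2Zf(0)\log n}{\psi'(0)}\sim\frac{\varepsilon\log n}{2pw\sigma^2}.\tag{9}$$

By (5), $S=O(\log\log n)$. Let $\pi=\pi_t\otimes\pi_z$, where

$$\pi_t=S\delta_0+\mathbf 1\{|t|>\eta\}\frac{Zf(t)}{|\psi(t)|}\,dt,\qquad \pi_z=N\big(0,\sigma^2(1+2\sigma^2)I_{d-1}\big).$$

The measure $\pi_z$ has density $1/(Z\xi)$ with respect to the law of $z$. Let $T$ be the operator on $L^2(\pi)$ with kernel $2K-1$.

We first show that deleting one or two nodes leaves the optimal partition of the others unchanged. Call node $j$ *typical* if $|t_j|\ge m/2$ and $\|x_j\|\le C_0$. The constant $C_0$ is chosen so that this has probability $1-o(1)$.

**Definition 2.** Let $|V|\ge n-2$ and $L\ge1$. A vector $s\in\{\pm1\}^V$ is *$L$-good* if:

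(a) $\operatorname{cut}(F)\ge L|F|$ for all $F\subseteq V$ with $|F|\le|V|/2$;

(b) for $G(x)=\sum_{j\in V}(2K(x,x_j)-1)s_j$, both $|G-nH|$ and $|\partial_t(G-nH)|$ are at most $n^{2/3}/L$ everywhere;

(c) at most $n/(2L)$ nodes of $V$ are not typical.

For large $n$ there is at most one good vector on $V$. Indeed, (a) makes $\pm s$ the only maximizers, and (b) fixes the sign. Condition (c) implies

$$\sum_{j\in V\text{ typical}}K(x,x_j)(1-K(x,x_j))\ge cne^{-2\|z\|^2}\qquad\text{for }|t|\le\eta.\tag{10}$$

We use two deterministic facts.

*Deletion.* A 3-good vector on $[n]$ restricts to a 1-good vector after one or two nodes are deleted. This is because $\operatorname{cut}(F)$ drops by at most $2|F|$.

*Insertion.* Let $s$ be 4-good on $[n]\setminus\{i\}$, and put $h_i=\sum_{j\ne i}B_{ij}s_j$. If $|h_i|\ge3$, then setting $s_i=\operatorname{sign}h_i$ gives a 3-good vector. To check this, replace $F$ by its complement if $|F|=n/2$ and $i\notin F$. The new cut is at least $3|F|$ if $i\notin F$, and at least $3(|F|-1)+|h_i|$ if $i\in F$.

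In both operations the quantities in (b) and (c) change by $O(1)$.

**Lemma 4.** Fix $V$ with $|V|\ge n-1$. With probability $1-O(\log^{-1/3}n)$ there is a 4-good vector on $V$, and it satisfies $\#\{i:d_i\le u\}\le Cu$ for all $u>0$.

**Proof.** Let $s$ be the lexicographically first maximizer among the vectors that agree with $s^0$ outside $U$. On the event of Lemma 3 it is a global maximizer, and $|U|\le R/4$.

Condition (c) follows from Hoeffding's inequality. By Chebyshev's inequality, $\sum_js_j^0\Psi(x_j)$ is within $n^{0.6}$ of $n\int\operatorname{sign}(t)\Psi\,d\nu$ with probability $1-O(n^{-0.2})$. Replacing $s^0$ by $s$ moves this sum by $O(R)$. Since $\Psi$ is bounded and Lipschitz, (b) follows.

For (a), condition on any $X$ satisfying (c) and Lemma 3(a). The sums

$$g_i=\sum_{j\in V\setminus U}B_{ij}s_j^0,\qquad i\in U,$$

are independent. By (10) and Lemma 8, every atom of $g_i$ has mass at most $\beta_i=Ce^{\|z_i\|^2}/\sqrt n$. Put $\beta=\sum_{i\in U}\beta_i$.

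Fix $J\subseteq U$ of size $k$ and $\tau\in\{\pm1\}^J$. Define $s^\tau$ in the same way as $s$, with the extra constraint that it equals $\tau$ on $J$. The edges between $J$ and $V\setminus U$ add only a constant to this constrained objective. Hence $(g_i)_{i\in J}$ is independent of $s^\tau$ and the edges inside $U$.

On the event $s_J=\tau$ we have $s=s^\tau$. For $i\in J$, the condition $0\le d_i\le8k$ then confines $g_i$ to $8k+1$ values determined by the other edges. Summing over $\tau$ and $J$ gives

$$\mathbb P\{\text{at least }k\text{ nodes of }U\text{ have }d_i\le8k\mid X\}\le\frac{(18k\beta)^k}{k!}\le(18e\beta)^k.$$

The union of these events over $k\ge1$ has conditional probability at most $100\beta$. By (7), the average of this bound is $O(f(0)\sqrt{\log n})=O(\log^{-1/3}n)$.

Outside that union, at most $u/8$ nodes of $U$ have $d_i\le u$, for every $u\geq 0$. Nodes outside $U$ have $d_i\ge n|H(x_i)|/2$. By Lemma 3(a), at most $u/8$ of them have $d_i\le u$ when $u\le c_0n/2$. This proves the counting bound. It also shows that the $j$th smallest signed degree is at least $4j$ for $j\le c_0n/8$. For $1\le|F|=k\le c_0n/8$ we obtain

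$$\operatorname{cut}(F)\ge\sum_{i\in F}d_i-k(k-1)\ge k^2+3k\ge4k.$$

Lemma 3(c) covers the larger sets. ∎

Next we compute the law of the signed degree of an inserted node.

**Lemma 5.** Assume $\rho^2\le16\log n$. Let $|V|\in\{n-2,n-1\}$ and $i\notin V$. Condition on the positions and edges in $V$, and suppose that $s$ is 1-good on $V$. Put $h_i=\sum_{j\in V}B_{ij}s_j$. Uniformly over $k\equiv|V|\pmod2$ and $\|z\|^2\le\ell$,

$$\mathbb P\{h_i=k,\ |t_i|\le\eta\mid z_i=z\}\le\frac{S}{n\log n}\cdot\frac{1+O(1/\log n)}{Z\xi(z)}.\tag{11}$$

The matching lower bound holds if $\|z\|^2\le\log\log n$ and $|k|\le n/\log^4n$.

**Proof.** Given $x_i=(t,z)$, the variable $h_i$ is a sum of independent signs with mean $G(t,z)$. By (10), its variance $v(t)$ lies in $[n^{1-o(1)},n]$ for $|t|\le\eta$. Also $|v'(t)|\le Cn$. Goodness and Lemma 2(b) give

$$\partial_tG(t,z)=n\psi'(0)\xi(z)(1+O(\eta))=n^{1-o(1)}\qquad\text{for }|t|\le\eta.$$

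Therefore $I_k=\{t\in[-\eta,\eta]:|G(t,z)-k|\le n^{0.6}\}$ is an interval, possibly empty, of length at most $n^{-0.4+o(1)}$. For $t\notin I_k$, Hoeffding's inequality bounds the probability of $h_i=k$ by $2e^{-n^{0.2}/2}$.

On $I_k$, the variance is within $n^{0.6+o(1)}$ of a constant $v_0$. Lemma 8 gives

$$\mathbb P\{h_i=k\mid t,z\}=\frac2{\sqrt{v_0}}\,\varphi\Big(\frac{k-G(t,z)}{\sqrt{v_0}}\Big)+O(n^{-0.9+o(1)}).$$

Integrate against the density of $t_i$, and change variables from $t$ to $G$. The left side of (11) becomes

$$\frac{2f(0)}{n\psi'(0)\xi(z)}\Big(\mathbb P\{N(k,v_0)\in G(I_k,z)\}+O(1/\log n)\Big).$$

By (9), this proves (11). Under the additional conditions, $\pm G(\pm\eta,z)\ge cn/\log^3n$. Then $G(I_k,z)=[k-n^{0.6},k+n^{0.6}]$, and the Gaussian probability is $1-O(1/n)$. ∎

Write $\Lambda_j(\cdot)$ for the $j$th largest positive eigenvalue, or zero if there are fewer than $j$.

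**Lemma 6.** With high probability, (2) has a unique maximizer up to sign, its matrix $D$ is positive definite, and

$$\Lambda_j(D^{-1/2}BD^{-1/2})=\Lambda_j(T)+o(1),\qquad j=1,2.$$

**Proof.** Let $\mathcal G$ be the event that $[n]$ has a 3-good vector. Its probability tends to one by Lemma 4, which proves the first two claims. Set $\omega_i=1/d_i$ if $\mathcal G$ holds and $i$ is in the wall, and $\omega_i=0$ otherwise.

*Step 1: moments.* For measurable functions $g$ with values in $[0,9]$, we claim

$$\mathbb E\sum_i\omega_i\,g(z_i)=S\Big(\int g\,d\pi_z+O(\log^{-1/3}n)\Big),\tag{12}$$

$$\mathbb E\sum_{i\ne j}\omega_i\omega_j\,g(z_i,z_j)\le S^2\Big(\iint g\,d\pi_z\,d\pi_z+O(1/\log n)\Big),\tag{13}$$

$$\mathbb E\sum_i\big(\omega_i^2+\omega_i\mathbf 1\{d_i\le\log^4n\}\big)=O\Big(\frac{S\log\log n}{\log n}\Big).\tag{14}$$

On $\mathcal G$, deleting $i$ leaves the unique 1-good vector on the other nodes, so $d_i=|h_i|$. The sum of $1/|k|$ over nonzero $|k|\le n$ of a given parity is $\log n+O(1)$. Summing (11) over $k$ therefore gives the upper bound in (12), and it gives (14) in the same way.

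If we delete both $i$ and $j$, then $d_i\ge\max(|h_i|-1,1)$, and likewise for $j$. The pairs $(x_i,h_i)$ and $(x_j,h_j)$ are independent given the remaining positions and edges. Applying (11) twice proves (13).

For the lower bound in (12), Lemma 4 provides a 4-good vector on $[n]\setminus\{i\}$ with probability $1-O(\log^{-1/3}n)$. By insertion, $|h_i|\ge3$ then implies $\mathcal G$ and $d_i=|h_i|$. Sum the lower bound of Lemma 5 over odd $k$ with $3\le|k|\le n/\log^4n$. The omitted region $\|z\|^2>\log\log n$ has $\pi_z$-mass $O(1/\log n)$.

*Step 2: the kernel.* Define

$$\widehat\Gamma=\sum_i\frac{\Psi(x_i)\otimes\Psi(x_i)}{d_i},\qquad \Gamma=\int\Psi\otimes\Psi\,d\pi.$$

Off the wall, $\mathbb E[H^{-2};|t|>\eta]\le C\eta^{-2}$. By (6) and Chebyshev's inequality, the contributions of this region to $\widehat\Gamma$ and $\Gamma$ differ by at most $n^{-1/4}$ with high probability.

On the wall, replacing each $t_i$ by $0$ costs $O(\eta\sum_i\omega_i)$. After this replacement, the squared Hilbert–Schmidt distance between the two contributions is

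$$\sum_{i,j}\omega_i\omega_jg(z_i,z_j)-2S\sum_i\omega_i\int g(z_i,z)\,\pi_z(dz)+S^2\iint g\,d\pi_z\,d\pi_z,$$

where $g(z,z')=(2e^{-\|z-z'\|^2}+1)^2$. By (12)–(14), its mean is $O((S+S^2)\log^{-1/3}n)$. Hence $\|\widehat\Gamma-\Gamma\|\le\log^{-1/7}n$ with high probability.

The total mass of $\pi$ is $S+O(1)$, by (15) below. So both operators, and the sum $\sum_i1/d_i$, are $O(\log\log n)$. Since $\|\widehat\Gamma^{1/2}-\Gamma^{1/2}\|\le\|\widehat\Gamma-\Gamma\|^{1/2}$, we get

$$\|\widehat\Gamma^{1/2}\Sigma\widehat\Gamma^{1/2}-\Gamma^{1/2}\Sigma\Gamma^{1/2}\|=o(1).$$

These two operators have the same nonzero eigenvalues as $D^{-1/2}(B-W)D^{-1/2}$ and $T$, respectively.

*Step 3: the noise.* Consider $D^{-1/2}WD^{-1/2}$. Its rows and columns with $d_i\le\log^4n$ have squared Frobenius norm at most

$$8\Big(\sum_{d_i\le\log^4n}\frac1{d_i}\Big)\Big(\sum_i\frac1{d_i}\Big).$$

This is $o(1)$ with high probability, by (6) and (14). Split the other nodes into the sets

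$$J_a=\{i:2^a\log^4n<d_i\le2^{a+1}\log^4n\},\qquad a\ge0.$$

Lemma 4 gives $|J_a|\le C2^a\log^4n$. By Lemma 10, the block indexed by $J_a\times J_b$ has norm at most $C2^{-\min(a,b)/2}\log^{-3/2}n$. There are $O(\log n)$ nonempty sets, so the block norms sum to $O(\log^{-1/2}n)$. Weyl's inequality completes the proof. ∎

It remains to analyze $T$.

**Lemma 7.** Suppose $S\to S_\infty\in[0,\infty]$ and $\sigma^2S\to\theta$. Put $\zeta=\theta\log(1/p)$ and

$$\Delta=\begin{cases}1-2pq-2p\chi S_\infty&\text{if }S_\infty<\infty,\\ -\chi-2pw^2(1-w^2)\zeta&\text{if }S_\infty=\infty.\end{cases}$$

If $\Delta>0$, then $\limsup\Lambda_2(T)<1$. If $\Delta<0$, then $\liminf\Lambda_1(T)>1$.

**Proof.** We have $f(t)\le f(0)\cosh m$ for $|t|\le\sigma^2$. Consequently

$$\pi_t\big((\eta,m/2]\big)\le Cf(0)\log(1/\eta)+C\sigma^{-1}\varphi(\rho/2)\log(1/\sigma)\to0.$$

On $t>m/2$, the function $1/\psi\le Ce^{t^2}$ is uniformly integrable. Thus

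$$\pi_t\big((\eta,\infty)\big)\to\frac1{2p(1-q)},\qquad\int_{t>\eta}\min(1,|t-m|^2)\,d\pi_t\to0,\tag{15}$$

and the same holds around $-m$.

The kernel $K$ is a product of kernels in $t$ and $z$. By Lemma 9, its $z$-factor has eigenvalues $\lambda_0\vartheta^k$ on $L^2(\pi_z)$. Here $k$ is the total Hermite degree, $\lambda_0\to p$, and $\vartheta\sim2\sigma^2$. The top unit eigenfunction is $\phi_0\propto e^{-b\|z\|^2}$ with $b\to1$. Writing $\varsigma=\sigma^2(1+2\sigma^2)$, a Gaussian integral gives

$$1-\langle1,\phi_0\rangle^2=1-\Big(\frac{\sqrt{1+4b\varsigma}}{1+2b\varsigma}\Big)^{d-1}=\sigma^2\big(\log(1/p)+o(1)\big).\tag{16}$$

Split $a\in L^2(\pi)$ as $a_0(t)\phi_0(z)+a_1+a_2$, according to whether the degree is $0$, $1$, or at least $2$. The operator $K$ preserves this splitting, and its $t$-factor has norm at most $S+O(1)$. Therefore

$$2\langle a_1,Ka_1\rangle\le(4p\theta+o(1))\|a_1\|^2,\qquad\langle a_2,Ka_2\rangle=o(\|a_2\|^2).$$

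The constant function has no part of degree one. By (16), its part of degree at least two has squared norm $\zeta+o(1)$. Let $u_3$ be the coordinate of $a_2$ along the unit vector in that direction, with $u_3=0$ if $d=1$. Also put

$$u_0=Sa_0(0),\qquad u_1=\int_{|t|>\eta}a_0\,d\pi_t,\qquad u_2=\int_{|t|>\eta}a_0\operatorname{sign}(t)\,d\pi_t.$$

Let $a_\perp$ be the orthogonal projection of $a-a_1$ onto the subspace where all four coordinates vanish. Up to errors $o(\|a\|^2+u_0^2)$, (15) gives

$$\|a\|^2=u_0^2/S+p(1-q)(u_1^2+u_2^2)+u_3^2+\|a_1\|^2+\|a_\perp\|^2,$$

$$
\begin{aligned}
\langle a,Ta\rangle={}&2pu_0^2+4pwu_0u_1+p(1+q)u_1^2+p(1-q)u_2^2\\
&-(u_0+u_1+\sqrt\zeta\,u_3)^2+2\langle a_1,Ka_1\rangle.
\end{aligned}
$$

The terms in $u_2$ cancel on subtraction. With the same error,

$$\langle a,(I-T)a\rangle=Q+\|a_\perp\|^2+\langle a_1,(I-2K)a_1\rangle,\tag{17}$$

$$Q=u_0^2/S-2p(u_0^2+2wu_0u_1+qu_1^2)+u_3^2+(u_0+u_1+\sqrt\zeta\,u_3)^2.$$

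Put $\kappa=1/(1+\zeta)$. Minimizing $Q$ over $u_3$ leaves the quadratic form of

$$\begin{pmatrix}1/S+\kappa-2p&\kappa-2pw\\ \kappa-2pw&\kappa-2pq\end{pmatrix}.\tag{18}$$

Its determinant is $(\kappa-2pq)/S-2p\kappa\big(\chi+2pw^2(1-w^2)\zeta\big)$. If $S_\infty<\infty$, then $\theta=0$ and $\kappa=1$. So in both cases the limit of the determinant has the sign of $\Delta$.

If $\Delta<0$, then $S_\infty>0$, and some fixed choice of $(u_0,u_1,u_3)$ gives $Q\le-c$. Set the other components to zero. Then $\|a\|$ is bounded, and (17) gives $\liminf\Lambda_1(T)>1$.

Now suppose $\Delta>0$. If $S_\infty<\infty$, then (18) is uniformly positive definite because $1-2pq>0$. If $S_\infty=\infty$, replace $\zeta$ by a parameter that increases from $0$ to $\zeta$. The limiting matrix starts positive definite and its determinant stays positive, so it remains positive definite.

We also need $4p\theta<1$, which is clear when $S_\infty<\infty$. When $S_\infty=\infty$, the condition $\Delta>0$ and the formula for $\chi$ give $2p\zeta<1-2p$. Hence

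$$4p\theta<\frac{2-4p}{\log(1/p)}<1,$$

since $4p+\log(1/p)\ge1+\log4>2$. Thus (17) is at least $c(\|a\|^2+u_0^2)$ on the subspace $u_2=0$. This subspace has codimension one, so $\limsup\Lambda_2(T)<1$. ∎

We can now state the threshold.

**Theorem 2.** Consider the symmetric Latent Space Model in the regime (4). Suppose $\chi\ne0$, and define $\varepsilon^*$ by (1).

(a) If $\limsup\varepsilon/\varepsilon^*<1$, then with high probability (3) has a unique optimal solution, and this solution has rank one.

(b) If $\liminf\varepsilon/\varepsilon^*>1$, then with high probability (3) has no optimal solution of rank one.

If $\chi=0$, the conclusion of (a) holds when $\varepsilon=O(1/(\log n\log\log n))$, and that of (b) holds when $\liminf\varepsilon\log n>0$.

**Proof.** Theorem 1 handles subsequences on which $\varepsilon\log n\to\infty$. We may therefore assume that $\varepsilon=O(1/\log n)$ and that the limits in Lemma 7 exist.

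Let $\pm s$ be the maximizers of (2), and let $M=D^{-1/2}BD^{-1/2}$. Since $Bs=Ds$, the matrix $M$ has eigenvalue $1$. If $\Delta>0$, Lemmas 6 and 7 give $\Lambda_2(M)<1$ with high probability. Then $1$ is the largest eigenvalue and is simple, so $ss^\top$ is the unique solution of (3) by Lemma 1. If $\Delta<0$, then $\Lambda_1(M)>1$ with high probability, and Lemma 1 rules out the only candidate of rank one.

It remains to find the sign of $\Delta$. For $\chi\neq0$, assume $\varepsilon/\varepsilon^*\to r\in[0,\infty]$. If $\chi>0$, then (5) and (9) give

$$S\sim\frac{4\varepsilon\log(1/\varepsilon)\log n}{pw\log(1/q)}\to r\,\frac{1-2pq}{2p\chi}.$$

So $\Delta$ has the sign of $1-r$.

If $\chi<0$, then (9) gives $2pw^2(1-w^2)\zeta=-r\chi$. When $S_\infty=\infty$, we get $\Delta=-\chi(1-r)$. When $S_\infty<\infty$, we have $r=0$ and $\Delta>0$.

If $\chi=0$, then $p<1/2$. The first hypothesis gives $S_\infty<\infty$ and $\Delta>0$. The second gives $S_\infty=\infty$ and $\zeta>0$, so $\Delta<0$. ∎

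## 5 Discussion

Theorem 2 and Proposition 1 describe the range $\log n/n\ll\varepsilon\le(1-\delta)\varepsilon^*$, for any fixed $\delta>0$. Exact recovery is impossible there. Nevertheless, the SDP solves (2) exactly, needs no rounding, and makes asymptotically as few errors as an observer of the latent positions.

The matrix (18) explains the two phases. The quantity $S$ is the sum of the reciprocal signed degrees on the wall, to leading order. Each dyadic scale between $1$ and $n$ contributes equally to its mean, which produces the factor $\log n$. If $\chi>0$, a common perturbation of the wall breaks the certificate once $S$ passes a constant. This phase includes all $p\ge1/2$, and hence every fixed dimension when $\sigma\to0$.

If $\chi<0$, for example at $p=1/5$ and $q=1/2$, the balancing term $-\mathbf 1\mathbf 1^\top$ suppresses that perturbation however large $S$ is. Tightness is then lost through the variation in $\|z_i\|$, which makes expected degrees unequal. This variation weakens the balancing term by the factor $1/(1+\zeta)$, and the effect becomes significant only when $S$ has order $\log\log n$.

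Some questions remain open. On the curve $\chi=0$ we have located the critical error rate only within a factor of order $\log\log n$. We have not determined the probability of tightness inside the critical window. Sparse graphs and the cases $q\to0$, $q\to1$ and $2pq\ge1$ lie outside our assumptions. Finally, since $\sigma^2\asymp1/\log\log n$ at the threshold, (1) need not be numerically accurate for small graphs.

## 6 Appendix

This section collects the standard tools used above.

**Lemma 8** (Local Limit Theorem; due to Platonov, see Pitman [1997]). Let $h$ be a sum of $N$ independent $\{\pm1\}$-valued variables, with $v=\operatorname{Var}h>0$. There is an absolute constant $C$ such that, for every integer $k\equiv N\pmod2$,

$$\Big|\mathbb P\{h=k\}-\frac2{\sqrt v}\,\varphi\Big(\frac{k-\mathbb Eh}{\sqrt v}\Big)\Big|\le\frac Cv.$$

In particular, $\max_k\mathbb P\{h=k\}=O(1/\sqrt v)$.

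**Lemma 9** (Spectrum of the Gaussian Kernel; Rasmussen and Williams [2006, Section 4.3.1]). Let $\varsigma>0$, $a=1/(4\varsigma)$, $a'=\sqrt{a^2+2a}$ and $\vartheta=1/(a+a'+1)$. On $L^2(N(0,\varsigma))$, the kernel $e^{-(x-x')^2}$ has eigenvalues $\sqrt{2a\vartheta}\,\vartheta^k$ for $k\ge0$. The corresponding orthogonal basis of eigenfunctions is $e^{-(a'-a)x^2}\mathsf H_k(\sqrt{2a'}\,x)$, where $\mathsf H_k$ is the physicists' Hermite polynomial.

**Lemma 10** (Submatrices of the Noise). With probability $1-O(1/n)$, every principal submatrix $W_J$ satisfies $\|W_J\|\le C\sqrt{|J|\log n}$.

**Proof.** The diagonal entries of $W$ equal $-1$. Given $X$, the entries above the diagonal are independent, centered and bounded. For a unit vector $u$, Hoeffding's inequality gives $\mathbb P\{|u^\top(W+I)u|>r\}\le2e^{-cr^2}$. Take $r=C\sqrt{k\log n}$. Apply a union bound over $k$, over the at most $n^k$ sets of size $k$, and over a $1/4$-net of size at most $9^k$ for each set. ∎
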